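# *M*-Estimators in Banach Spaces and their *m* out of *n* Bootstrap: What the Gaussian Limit Process Determines

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouzebda, Elhattab and Ferfache (2022) state that a Banach-valued *M*-estimator and its *m* out of *n* bootstrap converge to the unique maximizer of a Gaussian process, with boundedness in probability replacing tightness. We determine how much of this conclusion is true. Fix an infinite-dimensional separable Banach space, a bounded negative definite quadratic drift and a rate $n^\kappa$ with $1/4<\kappa\le1/2$. We construct bounded Hölder criteria that satisfy the numbered assumptions of their theorem and for which finitely many coordinates of the normalized exact *M*-estimator equal any prescribed Borel statistic with values in a ball of radius less than one. A continuous functional has the asserted limit in all such regular models if and only if it is a function of the excess risk. In one such one-parameter family, every estimator of the sampling distribution of a coordinate is inconsistent at almost every parameter. In another model the *M*-estimator converges, but its bootstrap is consistent exactly when $m^2/n\to0$. On the other hand, if the drift is of this quadratic type and the Gaussian process has stationary increments, the assumptions force the space to be isomorphic to a Hilbert space, and both asserted limits hold.

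**Keywords** *M*-estimation · Argmax theorem · Gaussian process · *m* out of *n* bootstrap · Banach space · Lower bound

**AMS Subject Classification** Primary: 62G09 · 62G20 · Secondary: 60B12 · 60G15

## 1 Introduction

The limit law of an *M*-estimator with a non-smooth criterion is usually found in two steps. One first proves that a localized criterion process converges to a Gaussian process with drift, and then passes to the points of maximum. Kim and Pollard (1990) developed this method for cube root problems. Lee and Pun (2006) and Lee (2012) used it for the *m* out of *n* bootstrap, and Delsol and Van Keilegom (2020) used it for Euclidean parameters in the presence of a functional nuisance parameter.

To describe the question studied here, let $X_1,\dots,X_n$ be independent with law $\mathbb P$ and empirical measure $\mathbb P_n$. Let $\theta_n$ maximize $\theta\mapsto\mathbb P_n\mathbf m_{\theta,\hat h}$ over a subset of a Banach space $\mathcal B$, where $\hat h$ estimates a nuisance parameter $h^0$. Let $\hat\theta_m$ be the corresponding estimator from $m=o(n)$ draws with replacement. Bouzebda, Elhattab and Ferfache (2022), cited below as BEF, give conditions under which the localized criterion and its bootstrap version converge on balls to a process $\mathbb Z=\Lambda+\mathbb G$, where $\Lambda$ is deterministic and $\mathbb G$ is centered Gaussian. Their Theorem 3.9 asserts that, if $\mathbb Z$ has a unique maximizer $\gamma_0$, then

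$$
r_n(\theta_n-\theta_0)\Rightarrow\gamma_0,\qquad r_m(\hat\theta_m-\theta_n)\Rightarrow\gamma_0\ \text{ in probability}. \tag{1}
$$

The classical argmax theorems require either a well-separated maximum of $\mathbb Z$ or tightness of the estimators (van der Vaart and Wellner 1996, Lemma 3.2.1 and Theorem 3.2.2; see also Cox 2022). BEF assume only uniqueness and boundedness in probability, and their proof treats the maximum of $\mathbb Z$ as well separated. In finite dimension this is justified by compactness. In infinite dimension one might hope that Gaussian noise supplies separation, as it supplies uniqueness (Kim and Pollard 1990, Lemma 2.6; for recent quantitative work on near-maximizers, see Ota 2026). A result of Matoušek and Matoušková (1999) warns against this hope. They construct an equivalent norm on Hilbert space whose points of Fréchet differentiability are null for every nondegenerate Gaussian measure. Failure of separation, however, does not say what exact empirical maximizers do, which of their functionals still converge, or whether resampling recovers their distribution. We know of no earlier answers to these questions.

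The purpose of this paper is to answer them. We first show that the drift evaluated at the estimator always has the asserted limit, for the sample and for the bootstrap. For a purely quadratic drift this quantity is, up to sign, the rescaled excess risk. We then show that nothing more follows from the assumptions, in any infinite-dimensional separable Banach space and at any rate $n^\kappa$ with $1/4<\kappa\le1/2$. The reason is that an arbitrary Borel statistic can be built into the direction of an exact *M*-estimator. The same construction gives a lower bound against all methods of estimating the sampling distribution, and a sharp restriction on $m$ when the estimator does converge. Finally, we prove (1) when the drift is quadratic and $\mathbb G$ has stationary increments, and we show that in this case the assumptions cannot hold outside Hilbert spaces.

Section 2 fixes notation, and Section 3 contains the results. Section 4 gives an elementary counterexample to (1), and Section 5 concludes. The proofs are in Section 6. The Appendix checks the assumptions of BEF for our examples.

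## 2 Notation

Throughout, $(\mathcal B,\|\cdot\|)$ is a separable real Banach space and $K_R=\{\|\gamma\|\le R\}$. The resample size satisfies $m\to\infty$ and $m/n\to0$. The bootstrap empirical measure is $\hat{\mathbb P}_m$, and $\mathbb P_W$ denotes probability given the sample. Estimators are taken to be measurable, and outer probabilities are used for processes where needed. A conditional statement holds *in probability* (i.p.) if every subsequence has a further subsequence along which it holds almost surely. The letter $C$ denotes a constant that may change between occurrences.

For norming constants $r_n$ and $\alpha_n$, put

$$
\mathbb Z_n(\gamma)=\alpha_n\mathbb P_n(\mathbf m_{\theta_0+\gamma/r_n,\hat h}-\mathbf m_{\theta_0,\hat h}),\qquad
\hat{\mathbb Z}_n(\gamma)=\alpha_m\hat{\mathbb P}_m(\mathbf m_{\theta_0+\gamma/r_m,\hat h_m}-\mathbf m_{\theta_0,\hat h_m}),
$$

$$
\gamma_n=r_n(\theta_n-\theta_0),\qquad\tilde\gamma_n=r_m(\hat\theta_m-\theta_0),\qquad\hat\gamma_n=r_m(\hat\theta_m-\theta_n).
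$$

Here $\hat h_m$ is the nuisance estimator used with the resample. A sequence $(s_k)$ is *maximizing* for a function $M$ if $M(s_k)\to\sup M$. A maximizer is *well separated* if every maximizing sequence converges to it in norm.

The symbol $V$ denotes a bounded symmetric bilinear form with $V(\gamma,\gamma)<0$ for $\gamma\ne0$. Every separable Banach space carries such a form. Set

$$
|\gamma|=\{-2V(\gamma,\gamma)\}^{1/2}.
$$

We call $V$ *elliptic* if $|\cdot|$ is equivalent to $\|\cdot\|$, in which case $\mathcal B$ is isomorphic to a Hilbert space. For a finite-dimensional subspace $\mathcal B_0$, let $\Pi$ be the $V$-orthogonal projection onto $\mathcal B_0$. It is bounded.

Fix $\kappa\in(1/4,1/2]$ and put $H=2-1/(2\kappa)\in(0,1]$. The rates $n^{1/3}$ and $n^{1/2}$ correspond to $H=1/2$ and $H=1$. Given $(\mathcal B,V,\kappa)$, we call a model **regular** if it has the following properties.

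1. There is no nuisance parameter, $\theta_0=0$, the parameter set is a ball centered at $0$, and $\mathbb P\mathbf m_\theta=V(\theta,\theta)$.
2. The criterion is uniformly bounded and $\sup_x|\mathbf m_\theta(x)-\mathbf m_{\theta'}(x)|\le C\|\theta-\theta'\|^H$.
3. Almost surely, $\theta_n$, $\hat\theta_m$ and $\gamma_0$ are unique exact global maximizers.
4. All the numbered assumptions of both parts of BEF's Theorem 3.9, and (H1), (H2), (HB) below, hold with $r_n=n^\kappa$, $\alpha_n=r_n^2$ and $\Lambda(\gamma)=V(\gamma,\gamma)$, for every $m\to\infty$ with $m=o(n)$.

Our examples share one form. Let $\ell^2$ be indexed by $j\ge0$, with norm $\|\cdot\|_2$. Let $\psi$ be a measurable map from the sample space into $\ell^2$ such that, for some $L$,

$$
|\psi_j(x)|\le L2^{-j},\qquad\mathbb P\psi=0,\qquad\mathbb P\langle\psi,y\rangle^2>0\quad(y\ne0). \tag{2}
$$

For a map $\Psi:\mathcal B\to\ell^2$, define

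$$
M_z(\theta)=H^{-1}\langle z,\Psi(\theta)\rangle-\tfrac12|\theta|^2,\qquad\mathbf m_\theta(x)=M_{\psi(x)}(\theta). \tag{3}
$$

We write $S_n=n^{1/2}\mathbb P_n\psi$ and $\hat S_n=m^{1/2}\hat{\mathbb P}_m\psi$. The centered Gaussian vector with the covariance of $\psi$ is $\xi=(\xi_j)$.

## 3 Main Results

### 3.1 Convergence of the Excess Risk

The positive results use the following assumptions.

**(H1)** $\mathbb Z=\Lambda+\mathbb G$, where $\Lambda$ is deterministic and uniformly continuous on balls, and $\mathbb G$ is centered Gaussian and tight in each $\ell^\infty(K_R)$. The function $d(\gamma,\gamma')=\{\mathbb E(\mathbb G(\gamma)-\mathbb G(\gamma'))^2\}^{1/2}$ is a metric and is norm continuous. Almost surely,
$$\limsup_{\|\gamma\|\to\infty}\mathbb Z(\gamma)<\sup_{\mathcal B}\mathbb Z. \tag{4}$$

**(H2)** $\|\gamma_n\|=O_{\mathbb P}(1)$. For every $R$, $\mathbb Z_n\Rightarrow\mathbb Z$ in $\ell^\infty(K_R)$ and $\mathbb Z_n(\gamma_n)\ge\sup_{K_R}\mathbb Z_n-o_{\mathbb P}(1)$.

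**(HB)** $r_m/r_n\to0$, and (H2) holds conditionally, i.p., for $(\hat{\mathbb Z}_n,\tilde\gamma_n)$.

**Remark 3.1** These are the inputs to the last step of BEF's argument. The process limits are the conclusions of their Theorem 3.8. Condition (4) and the nondegeneracy of $d$ belong to their (C8). We assume these inputs directly, so a nuisance parameter is allowed.

**Theorem 3.2** *Assume (H1) and (H2), and suppose that $\mathbb Z$ almost surely has a maximizer $\gamma_0$.*

*(i) $\Lambda(\gamma_n)\Rightarrow\Lambda(\gamma_0)$.*

*(ii) If (HB) also holds, then $\Lambda(\hat\gamma_n)\Rightarrow\Lambda(\gamma_0)$ i.p.*

In a regular model, $-\Lambda(\gamma_n)$ is the excess risk of $\theta_n$ multiplied by $r_n^2$. Whenever $\Lambda(\gamma)=V(\gamma,\gamma)$ and $|\gamma_0|$ has a continuous distribution function, the theorem justifies bootstrap confidence balls for the norm $|\cdot|$.

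### 3.2 Arbitrary Statistics as *M*-Estimators

In this subsection and the next, $\mathcal B$ is infinite-dimensional, and $V$ and $\kappa\in(1/4,1/2]$ are arbitrary.

For an atomless law $Q$ on $[0,1]$, let $\mathbb P_Q$ be the law of $X=(\varepsilon,U)$, where $U\sim Q$ and $\varepsilon$ is an independent fair sign. Let $\mathbb Q_n$ and $\hat{\mathbb Q}_m$ be the empirical measures of the $U$-values in the sample and in the resample. A function of a finitely supported probability measure is called Borel if it is a Borel function of the ordered atoms and their weights.

**Theorem 3.3** *Let $\mathcal B_0\subset\mathcal B$ be finite-dimensional. Let $T$ be a Borel map from the finitely supported probability measures on $[0,1]$ into $\mathcal B_0$ with $\sup|T|<1$, and let $v\in\mathcal B_0$ satisfy $|v|<1$. There is a single criterion that is regular under $\mathbb P_Q$ for every atomless $Q$ and has the following property. Almost surely, for all $n$ and $m$, the vectors $\theta_n,\hat\theta_m,\gamma_0$ are nonzero and*

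$$
\frac{\Pi\theta_n}{|\theta_n|}=T(\mathbb Q_n),\qquad\frac{\Pi\hat\theta_m}{|\hat\theta_m|}=T(\hat{\mathbb Q}_m),\qquad\frac{\Pi\gamma_0}{|\gamma_0|}=v.
$$

No relation between $T$ and $v$ is required, and $T$ may depend on the number of atoms. The next result shows that Theorem 3.2 cannot be improved.

**Theorem 3.4** *For a continuous $f:\mathcal B\to\mathbb R$ and any fixed sequence $m\to\infty$ with $m=o(n)$, the following are equivalent.*

*(a) $f(\gamma)$ is a function of $V(\gamma,\gamma)$.*

*(b) $f(\gamma_n)\Rightarrow f(\gamma_0)$ in every regular model.*

*(c) $f(\hat\gamma_n)\Rightarrow f(\gamma_0)$ i.p. in every regular model.*

*The equivalence persists if (b) and (c) are restricted to models in which $\theta_n$ and $\hat\theta_m$ are almost surely well-separated maximizers of their criteria.*

**Remark 3.5**

(i) Both parts of BEF's Theorem 3.9 therefore fail in every infinite-dimensional separable Banach space. For each nonzero continuous linear functional there is a regular model in which its asserted limit is wrong, so passing to the weak topology does not help.

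(ii) BEF's introduction also describes $\theta_0$ and $\theta_n$ as well-separated maximizers, although their Theorem 3.9 does not list this. In regular models, $\theta_0$ is well separated exactly when $V$ is elliptic. In that case our examples also satisfy the assumptions of BEF's consistency and rate theorems. The examples of Theorem 3.4 and Section 4 have well-separated $\theta_n$ and $\hat\theta_m$. We do not claim this for Theorems 3.3 and 3.6.

### 3.3 Lower Bounds for Resampling

Even if $\gamma_0$ is the wrong limit, some procedure might still estimate the actual sampling distribution. The first part of the next theorem rules this out. The second part concerns an estimator that does converge to $\gamma_0$.

For $p\in(0,1)$, let $Q_p$ have density $2p$ on $[0,1/2]$ and $2(1-p)$ on $(1/2,1]$, and write $\mathbb P_p=\mathbb P_{Q_p}$.

**Theorem 3.6** *There is a continuous linear functional $\pi$ on $\mathcal B$ for which the following hold.*

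*(i) There is a criterion, regular under every $\mathbb P_p$, with this property. Let $F_{n,p}$ be the distribution function of $\pi(\gamma_n)$ under $\mathbb P_p$. Every sequence of possibly randomized estimators $\hat F_n$ satisfies*

$$
\limsup_{n\to\infty}\mathbb P_p\big(|\hat F_n(0)-F_{n,p}(0)|\ge\tfrac14\big)>0\quad\text{for Lebesgue almost every }p.
$$

*(ii) There is a criterion, regular under $\mathbb P_Q$ for every atomless $Q$, such that $\gamma_n\Rightarrow\gamma_0$ in $\mathcal B$ and $\pi(\gamma_n),\pi(\gamma_0)>0$ almost surely, whereas*

$$
\mathbb P_W\big(\pi(\hat\gamma_n)>0\big)=e^{-m^2/(2n)}+o_{\mathbb P}(1). \tag{5}
$$

*In this model, $\hat\gamma_n\Rightarrow\gamma_0$ i.p. if and only if $m^2/n\to0$.*

**Remark 3.7** In part (i) the procedure may know the criterion, the family, $r_n$ and $\theta_0$. Its proof adapts the two-point method used by Leeb and Pötscher (2006) for estimators of sampling distributions. In part (ii), sufficiency of $m^2/n\to0$ is due to Politis and Romano (1994), and the role of ties for general statistics is discussed by Bickel, Götze and van Zwet (1997). The point here is that the restriction is necessary for an exact *M*-estimator with no nuisance parameter, although its bootstrap criterion process converges for every $m\to\infty$ with $m=o(n)$.

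### 3.4 Stationary Increments

Consider the further assumption

**(S)** $\Lambda(\gamma)=b(\gamma)+V(\gamma,\gamma)$, where $b$ is bounded and linear and $V$ is as in Section 2. Moreover, $d(\gamma,\gamma')=d(\gamma-\gamma',0)$.

**Theorem 3.8** *Assume (H1) and (S).*

*(i) $V$ is elliptic, so $\mathcal B$ is isomorphic to a Hilbert space.*

*(ii) Almost surely, $\mathbb Z$ has a maximizer $\gamma_0$, and it is well separated.*

*(iii) Under (H2), $\gamma_n\Rightarrow\gamma_0$ in $\mathcal B$. Under (H2) and (HB), $\hat\gamma_n\Rightarrow\gamma_0$ i.p.*

**Remark 3.9** The condition on $d$ is the shift equivariance of Cattaneo, Cox, Jansson and Nagasawa (2025). They verify it in Euclidean examples, including maximum score, and explain why it is typical. It also holds when $\mathbb G$ is linear. Under (S), neither tightness of the estimators nor existence of $\gamma_0$ has to be assumed. By part (i), however, (H1) and (S) cannot both hold in $C[0,1]$, or in $L^p[0,1]$ with $1\le p<\infty$ and $p\ne2$.

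## 4 An Explicit Example

The general construction uses descriptive set theory. The following counterexample to (1) is elementary.

Take $\mathcal B=\ell^2$, $|\cdot|=\|\cdot\|=\|\cdot\|_2$ and $H=1$. Write $\theta=(t,y)$ with $y=(y_j)_{j\ge1}$. For a constant $A>0$, put $w_j=A2^{-j}j^{-1/4}$ and

$$
\mathcal N(\theta)=\max(|t|,\|y\|)+\sum_{j\ge1}w_j|y_j|,\qquad\Psi(\theta)=\frac{\|\theta\|}{\mathcal N(\theta)}\,\theta,\qquad\Psi(0)=0.
$$

The norm $\mathcal N$ is equivalent to $\|\cdot\|$, and $\Psi$ is a Lipschitz bijection. In the variable $\vartheta=\Psi(\theta)$, the function $M_z$ is the concave function $\langle z,\vartheta\rangle-\mathcal N(\vartheta)^2/2$.

Let $\psi(X)=X$ have independent coordinates. Coordinate $0$ is uniform on $[-1,1]$. Coordinate $j\ge1$ equals $\pm2^{-j}$ with probability $1/(2j)$ each, and is zero otherwise.

For $z$ with $z_0\neq0$, let $\sigma_\mu=(\operatorname{sign}(z_j)(|z_j|-\mu w_j)_+)_{j\ge1}$. Let $\mu=\mu(z)$ be the unique solution of $\mu=|z_0|+\|\sigma_\mu\|$. Then

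$$
\langle z,\theta\rangle\le z_0t+\langle\sigma_\mu,y\rangle+\mu\sum_{j\ge1}w_j|y_j|\le\mu\,\mathcal N(\theta). \tag{6}
$$

We distinguish two cases.

* **Case 1:** $|z_j|>w_j|z_0|$ for some $j\ge1$. Then $\sigma_\mu\ne0$. Equality throughout (6) holds exactly on the ray through $(\operatorname{sign}z_0,\sigma_\mu/\|\sigma_\mu\|)$.
* **Case 2:** $|z_j|<w_j|z_0|$ for all $j\ge1$. Then $\mu=|z_0|$. Equality holds exactly on the ray through $(\operatorname{sign}z_0,0)$.

In both cases $\mu(z)$ is the dual norm of $z$ for $\mathcal N$, and the unique maximizer of $M_z$ is the point of norm $\mu(z)$ on the ray. Its $t$-coordinate is $\operatorname{sign}(z_0)\mu(z)/\sqrt2$ in Case 1 and $\operatorname{sign}(z_0)\mu(z)$ in Case 2.

In Case 1 the maximizer is well separated. Indeed, along a maximizing sequence $\|\theta\|\to\mu$ and the gap in (6) tends to zero. With $a=\max(|t|,\|y\|)$, this forces $t-a\operatorname{sign}z_0\to0$ and $y-a\sigma_\mu/\|\sigma_\mu\|\to0$.

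The sample mean and all bootstrap means are almost surely in Case 1. To see this, fix $i\le n$. Observation $i$ is the only one with a nonzero $j$th coordinate with probability $j^{-1}(1-1/j)^{n-1}$. By the Borel–Cantelli lemma, this happens for infinitely many $j$. If observation $i$ has weight $W_i>0$, then $|z_j|=W_i2^{-j}>w_j|z_0|$ for all large such $j$.

The Gaussian vector has $\xi_j=2^{-j}j^{-1/2}g_j$ for $j\ge1$, with independent standard normal $g_j$. It is almost surely in one of the two cases. Since $\sup_jj^{-1/4}|g_j|<\infty$, the probability of Case 2 tends to one as $A\to\infty$.

Lemma 7.1 shows that the model is regular. By continuous mapping, the $t$-coordinates of $\gamma_n$ and, i.p., of $\hat\gamma_n$ converge to $\operatorname{sign}(\xi_0)\mu(\xi)/\sqrt2$. As $A\to\infty$ this law tends to $N(0,1/6)$, while the law of the $t$-coordinate of $\gamma_0$ tends to $N(0,1/3)$. Thus both statements in (1) fail for large $A$.

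## 5 Concluding Remarks

In infinite dimension, convergence of the criterion on balls determines the limit law of the excess risk and, over regular models, of no other continuous functional. Stationary increments restore the full conclusion, but they confine the quadratic theory to Hilbert spaces.

The counterexamples are built for the purpose, and we do not suggest that estimators in common use behave like them. They do not contradict BEF's results on consistency, rates or criterion processes, and they do not concern BEF's three applications, whose parameters are Euclidean. We have not determined whether Theorem 3.6 can be realized with well-separated empirical maximizers.

## 6 Mathematical Developments

Under (H1), each $(K_R,d)$ is totally bounded and almost every path of $\mathbb G$ is uniformly $d$-continuous on each $K_R$ (van der Vaart and Wellner 1996, Example 1.5.10). In particular, the paths are norm continuous.

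The first two lemmas recover information about a maximizer by perturbing the maximum. This is a familiar device; compare Kim and Pollard (1990, Lemma 2.6) and Pimentel (2014).

**Lemma 6.1** *Under (H1), almost surely every maximizing sequence for $\mathbb Z$ is norm bounded and $d$-Cauchy.*

**Proof** Boundedness follows from (4). It therefore suffices to treat maximizing sequences in $K_R$, for each integer $R$.

Let $(\zeta_j)$ be an orthonormal basis of the closed linear span of the variables $\mathbb G(\gamma)$ in $L^2$, and set $e_j(\gamma)=\mathbb E\zeta_j\mathbb G(\gamma)$. The map $\gamma\mapsto(e_j(\gamma))_j$ is an isometry of $(K_R,d)$ onto a totally bounded subset of $\ell^2$. The process $\mathbb Z-\zeta_je_j$ is independent of the standard normal variable $\zeta_j$. Hence the finite convex function

$$
\phi_j(t)=\sup_{K_R}(\mathbb Z-\zeta_je_j+te_j)
$$

is almost surely differentiable at $\zeta_j$, simultaneously for all $j$.

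If $(s_k)$ is maximizing in $K_R$, every cluster point of $e_j(s_k)$ is a subgradient of $\phi_j$ at $\zeta_j$. Thus $e_j(s_k)$ converges for each $j$. In a totally bounded subset of $\ell^2$, a coordinatewise convergent sequence is Cauchy. □

**Lemma 6.2** *Assume (H1) and (H2), and let $\gamma_0$ maximize $\mathbb Z$. Let $\phi$ map $\mathcal B$ into a separable metric space and be uniformly continuous on balls. Suppose that, almost surely, $\phi(s_k)\to\phi(\gamma_0)$ for every maximizing sequence. Then $\phi(\gamma_n)\Rightarrow\phi(\gamma_0)$. Under (HB), also $\phi(\hat\gamma_n)\Rightarrow\phi(\gamma_0)$ i.p.*

**Proof** Let $f=g\circ\phi$, where $g$ is continuous with values in $[0,1]$. For $t>0$ define

$$
F_{t,R}(z)=t^{-1}\Big\{\sup_{K_R}(z+tf)-\sup_{K_R}z\Big\},\qquad z\in\ell^\infty(K_R).
$$

This map takes values in $[0,1]$ and is $2/t$-Lipschitz. On $\{\gamma_n\in K_R\}$, (H2) gives $f(\gamma_n)\le F_{t,R}(\mathbb Z_n)+o_{\mathbb P}(1)$. Hence

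$$
\limsup_n\mathbb Ef(\gamma_n)\le\mathbb EF_{t,R}(\mathbb Z)+\limsup_n\mathbb P(\|\gamma_n\|>R). \tag{7}
$$

The event $\Omega_R=\{\sup_{K_R}\mathbb Z=\sup_{\mathcal B}\mathbb Z\}$ has probability tending to one. On it, evaluation along a maximizing sequence in $K_R$ gives $F_{t,R}(\mathbb Z)\ge f(\gamma_0)$. Choose $s_t\in K_R$ at which $\mathbb Z+tf$ is within $t^2$ of its supremum over $K_R$. Then

$$
\mathbb Z(s_t)\ge\sup\mathbb Z-t-t^2,\qquad F_{t,R}(\mathbb Z)\le f(s_t)+t.
$$

It follows that $F_{t,R}(\mathbb Z)\to f(\gamma_0)$ on $\Omega_R$ as $t\downarrow0$. This also proves that $f(\gamma_0)$ is measurable. Let $t\downarrow0$ and then $R\to\infty$ in (7), and repeat with $1-g$. The first assertion follows.

For the second, every subsequence has a further subsequence along which, almost surely, (HB) holds for all integers $R$ and $(r_m/r_n)\gamma_n\to0$. Conditionally on the data, the argument just given yields $\phi(\tilde\gamma_n)\Rightarrow\phi(\gamma_0)$. Since $\hat\gamma_n=\tilde\gamma_n-(r_m/r_n)\gamma_n$, uniform continuity on balls completes the proof. □

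**Proof of Theorem 3.2** Interlace a maximizing sequence $(s_k)$ with the constant sequence $\gamma_0$. Lemma 6.1 gives $d(s_k,\gamma_0)\to0$, so $\mathbb G(s_k)\to\mathbb G(\gamma_0)$. Therefore $\Lambda(s_k)=\mathbb Z(s_k)-\mathbb G(s_k)\to\Lambda(\gamma_0)$. Apply Lemma 6.2 with $\phi=\Lambda$. □

The construction uses three facts from Kechris (1995).

* **(D1)** A $G_\delta$ subset of a Polish space is Polish, and every Polish space is homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$ (Theorems 3.11 and 4.17).
* **(D2)** A Borel map from a Polish space into a second countable space is continuous for some finer Polish topology (Theorem 13.11). In particular, every Borel subset has a Polish topology finer than its relative topology.
* **(D3)** A continuous injection between Polish spaces maps Borel sets to Borel sets (Theorem 15.1).

Define

$$
D=\{z\in\ell^2:\liminf_j2^j|z_{2j}|=0\},\qquad E=\{z\in D:\|z\|_2=1\}.
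$$

The cone $D$ is a $G_\delta$ set, so $E$ is Polish in the norm topology. Under (2), $D$ contains $S_n$ and $\hat S_n$. It contains $\xi$ almost surely, because $\mathbb E\sum_j4^j\xi_{2j}^2<\infty$.

**Lemma 6.3** *Let $\mathcal B$ be infinite-dimensional and $\mathcal B_0$ finite-dimensional. Let $\mathcal T$ be a Polish topology on $E$ finer than the norm topology. Let $\tau:E\to\mathcal B_0$ be $\mathcal T$-continuous with $\sup|\tau|<1$. There are maps $J:E\to\mathcal B$ and $\Psi:\mathcal B\to\ell^2$ with the following properties.*

*(a) $J$ is $\mathcal T$-continuous, $|J|=1$, $\Pi J=\tau$ and $\|J-\tau\|\le C_0(1-|\tau|^2)^{1/2}$. The constant $C_0$ depends only on $\mathcal B,V,\mathcal B_0$.*

*(b) For $z\in D\setminus\{0\}$, the unique maximizer of $M_z$ is*
$$\Gamma(z)=\|z\|_2^{2\kappa}J(z/\|z\|_2).$$
*It is well separated if $J$ is norm continuous at $z/\|z\|_2$.*

*(c) For every $(\mathbb P,\psi)$ satisfying (2), the model (3) is regular. With $\Gamma(0)=0$, we have $\gamma_n=\Gamma(S_n)$, $\tilde\gamma_n=\Gamma(\hat S_n)$ and $\gamma_0=\Gamma(\xi)$.*

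**Proof** We place a copy of $(E,\mathcal T)$ in $\mathcal B$ as a closed bounded set, and then penalize all directions outside that set.

*Step 1: the map $J$.* Choose $w$ with $|w|=1$ that is $V$-orthogonal to $\mathcal B_0$. Let $\mathcal B_1$ be the $V$-orthogonal complement of $\mathcal B_0+\mathbb Rw$. This closed subspace is infinite-dimensional, so it contains a normalized basic sequence (Lindenstrauss and Tzafriri 1977, Theorem 1.a.5). Label the sequence $\mathbf e_{j,i}$, with $j\ge0$ and $i$ ranging over the integers and one extra symbol $*$. By the Hahn–Banach theorem and projection onto $\mathcal B_1$, its coefficient functionals extend to uniformly bounded functionals $\mathbf e'_{j,i}$ on $\mathcal B$ that vanish on $\mathcal B_0+\mathbb Rw$.

By (D1), let $g=(g_j)_{j\ge0}$ be a homeomorphism of $(E,\mathcal T)$ onto a closed subset of $\mathbb R^{\mathbb N}$. Put

$$
\omega(z)=\sum_{j\ge0}(2/3)^j\Big\{z_j\mathbf e_{j,*}+\sum_{i=-\infty}^{\infty}(1-|g_j(z)-i|)_+\,\mathbf e_{j,i}\Big\}.
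$$

This map is $\mathcal T$-continuous and $\|\omega\|\le6$. Choose $c_0>0$ with $c_0|\gamma|\le1$ on $K_6$. Set $\eta=c_0(1-\sup|\tau|^2)^{1/2}$ and

$$
J=\tau+\eta\omega+(1-|\tau|^2-\eta^2|\omega|^2)^{1/2}w.
$$

The three terms are $V$-orthogonal, and (a) holds with $C_0=6c_0+\|w\|$. By (D3), $J$ is Borel for the norm topology. The functionals $\lambda_j=\eta^{-1}(3/2)^j\mathbf e'_{j,*}$ satisfy $\lambda_j(J(z))=z_j$.

The bounded set $F=J(E)$ is closed. Indeed, suppose that $J(z^k)$ converges. For each $j$, the vectors $((1-|g_j(z^k)-i|)_+)_i$ are then Cauchy in the supremum norm. Two such vectors are at distance at least $1/2$ when their arguments differ by at least $2$. Thus $g_j(z^k)$ is bounded in $k$. It converges, because $t=\sum_ii(1-|t-i|)_+$ for all real $t$. Since $g(E)$ is closed, $z^k$ has a $\mathcal T$-limit $z\in E$, and $J(z^k)\to J(z)$.

*Step 2: the map $\Psi$.* Let $\Delta(s)$ be the norm distance from $s$ to $F$, and let $\delta=\min(\Delta,1)$. Put $L_j=\max(1,\|\lambda_j\|)\le C(3/2)^j$ and

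$$
y_j(s)=\operatorname{sign}(\lambda_j(s))\big(|\lambda_j(s)|-3L_j\Delta(s)\big)_+.
$$

The function $y_j$ is $4L_j$-Lipschitz, and $y(J(z))=z$. If $s\notin F$, choose $z\in E$ with $\|s-J(z)\|\le2\Delta(s)$. Then $|y_j(s)|\le(|z_j|-\Delta(s))_+$ for all $j$. Hence $\|y(s)\|_2\le1$ for every $s$, and $y(s)$ has finite support when $s\notin F$.

Partition the nonnegative integers into infinite sets $I_0,I_1,\dots$, with $I_0$ the even integers. Let $\chi_0\equiv1$, and let $\chi_1,\chi_2,\dots$ be linear functionals of norm one that separate the points of $\mathcal B$. For $\theta\ne0$ and $j\in I_k$, put $a_j(\theta)=2^{-j/2-2}\chi_k(\theta/\|\theta\|)$. Then $\|a(\theta)\|_2\le1/2$. With $s=\theta/|\theta|$, define

$$
\Phi(\theta)=(1-\delta(s))\,y(s)+\delta(s)\,a(\theta),\qquad\Psi(\theta)=|\theta|^H\Phi(\theta),\qquad\Psi(0)=0.
$$

The map $\Psi$ is positively homogeneous of degree $H$, and

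$$
\|\Phi(\theta)\|_2\le1-\delta(s)/2. \tag{8}
$$

*Step 3: injectivity.* Let $\theta\ne0$. If $s\in F$, then $\Psi(\theta)=|\theta|^HJ^{-1}(s)$. This vector lies in $D\setminus\{0\}$ and determines $|\theta|$ and $s$.

If $s\notin F$, then $\Psi_j(\theta)=|\theta|^H\delta(s)a_j(\theta)$ for all large $j$. The large even coordinates show that $\Psi(\theta)\notin D$, and they determine $|\theta|^H\delta(s)$. The large coordinates in $I_k$ then determine $\chi_k(\theta/\|\theta\|)$ for each $k$. This determines $s$, and finally $|\theta|$. Thus $\Psi$ is injective.

*Step 4: the Hölder bound.* The functions $(1-\delta)y_j$ and $\delta$ are bounded by one and $5L_j$-Lipschitz. They are constant on $\{\|s\|\ge R_0\}$, where $R_0=1+\sup_F\|\cdot\|$. For $\|u\|=1$, they therefore take the same value at $u/|u|$ as at $u/\max(|u|,R_0^{-1})$, which is a Lipschitz function of $u$. Hence $\Phi_j$ is $CL_j$-Lipschitz on $\{\|u\|=1\}$. Since $\sum_j2^{-j}L_j<\infty$ and $H\le1$, for nonzero $\theta,\theta'$ we obtain

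$$
\sum_j2^{-j}|\Psi_j(\theta)-\Psi_j(\theta')|
\le2\big||\theta|^H-|\theta'|^H\big|+C|\theta|^H\min\Big(1,\frac{\|\theta-\theta'\|}{\|\theta\|}\Big)
\le C\|\theta-\theta'\|^H.
$$

If one point is zero, the final bound follows from (8).

*Step 5: the maximizer.* Let $z\in D\setminus\{0\}$ and $e=z/\|z\|_2$. For $\theta\neq0$ and $r=|\theta|$,

$$
M_z(\theta)=H^{-1}r^H\|z\|_2\langle e,\Phi(\theta)\rangle-r^2/2. \tag{9}
$$

By (8), $\langle e,\Phi(\theta)\rangle\le1$. Equality holds exactly when $s\in F$ and $y(s)=e$, that is, when $s=J(e)$. Maximizing over $r$ then gives the unique value $r=\|z\|_2^{1/(2-H)}=\|z\|_2^{2\kappa}$ and a positive maximum. Thus $\Gamma(z)$ is the unique maximizer.

Along a maximizing sequence, (9) gives $r\to\|z\|_2^{2\kappa}$ and $\langle e,\Phi\rangle\to1$. By (8), the directions $s_k$ satisfy $\Delta(s_k)\to0$ and $y(s_k)\to e$. Choose $z^k\in E$ with $\|s_k-J(z^k)\|\to0$. Each $y_j$ is Lipschitz, so $z^k\to e$ coordinatewise. These are unit vectors, so $z^k\to e$ in norm. If $J$ is norm continuous at $e$, it follows that $s_k\to J(e)$. This proves (b).

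Finally, let $\|\theta\|\to\infty$ along a sequence. On subsequences with $|\theta|\to\infty$, we have $M_z(\theta)\to-\infty$. On subsequences with $|\theta|$ bounded, eventually $\delta(s)=1$ and $\langle e,\Phi\rangle\le1/2$. In both cases the upper limit is at most $\max M_{z/2}<\max M_z$. Also $\|\Gamma(z)\|\le R_0\|z\|_2^{2\kappa}$. Lemma 7.1 now gives (c). □

**Proof of Theorem 3.3** Put $\psi_j(\varepsilon,u)=\varepsilon2^{-j}u^j$, with $u^0=1$. For $y\in\ell^2\setminus\{0\}$, the power series $\sum_j2^{-j}y_ju^j$ has radius of convergence at least $2$, so it has finitely many zeros in $[0,1]$. Thus (2) holds for every atomless $Q$.

Let $\mathcal A$ be the disjoint union, over $k\ge1$, of the sets

$$
\Big\{(u,c):0\le u_1<\dots<u_k\le1,\ c_1,\dots,c_k\ne0,\ \sum_i|c_i|=1\Big\}.
$$

This is a locally compact Polish space. Define $\iota(u,c)=z/\|z\|_2$, where $z_j=2^{-j}\sum_ic_iu_i^j$. By the Vandermonde determinant, the vectors $(2^{-j}u^j)_j$, $u\in[0,1]$, are linearly independent. Hence $\iota:\mathcal A\to E$ is well defined and injective. It is continuous, so by (D3) its range $E_0$ is Borel and its inverse is Borel.

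Define the Borel map

$$
\tau(\iota(u,c))=T\Big(\sum_i|c_i|\delta_{u_i}\Big),\qquad\tau=v\ \text{ on }E\setminus E_0.
$$

Apply (D2) and Lemma 6.3. The $U_i$ are almost surely distinct. The directions of $S_n$ and $\hat S_n$ are therefore points of $E_0$, and the associated measures $\sum_i|c_i|\delta_{u_i}$ are $\mathbb Q_n$ and $\hat{\mathbb Q}_m$. This proves the first two identities.

For the third, we show that $\xi/\|\xi\|_2\notin E_0$ almost surely. If $z$ is a multiple of a point of $E_0$ with $k$ atoms, the matrix $(2^{i+j}z_{i+j})_{0\le i,j\le k}$ has rank at most $k$. Its determinant is a nonzero polynomial in $z_0,\dots,z_{2k}$. By (2), $(\xi_0,\dots,\xi_{2k})$ has a density, so this polynomial almost surely does not vanish at $\xi$. A union over $k$ completes the proof. □

**Proof of Theorem 3.4** Under (a), $f$ is a continuous function of $V(\gamma,\gamma)$, as restriction to a ray shows. Then (b) and (c) follow from Theorem 3.2.

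Suppose that (a) fails. There are $\gamma',\gamma''$ with $|\gamma'|=|\gamma''|=r>0$ and $f(\gamma')\ne f(\gamma'')$. Choose $\epsilon>0$ so that $f$ maps the norm balls of radius $\epsilon$ about these points into disjoint closed intervals $I'$ and $I''$. Let $\mathcal B_0$ be the span of the two points.

We use a map $\tau$ with the two values $\beta\gamma'/r$ and $\beta\gamma''/r$, where $0<\beta<1$. By Lemma 6.3(a), we can fix $\beta$ close to one and $\epsilon'>0$ so that, whenever $|t-r|<\epsilon'$, the vector $tJ(z)$ lies within $\epsilon/2$ of $\gamma'$ or $\gamma''$, according to the value of $\tau(z)$. These choices do not depend on where $\tau$ takes each value.

Let $X$ be a sequence of independent fair signs, and put

$$
\psi_j(x)=r^{1/(2\kappa)}N^{-1/2}2^{-(j-N)_+}x_j.
$$

Condition (2) holds, and $\|\xi\|_2^{2\kappa}\to r$ in probability as $N\to\infty$. Fix $N\ge1$ so that $|\|\xi\|_2^{2\kappa}-r|<\epsilon'$ with probability greater than $0.9$.

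The vectors $S_n$ and $\hat S_n$ are almost surely nonzero, since all $n$ observations agree in some coordinate. Their coordinates $0$ and $1$ are linearly dependent over the rationals. The set of $z\in E$ with this property is null for $\xi/\|\xi\|_2$. By outer regularity it lies in a relatively open set $O\subset E$ with $\mathbb P(\xi/\|\xi\|_2\in O)<0.1$.

Let $\tau=\beta\gamma'/r$ on $O$ and $\tau=\beta\gamma''/r$ elsewhere. Let $\mathcal T$ be the topological sum of the norm topologies on $O$ and $E\setminus O$, which is Polish. Lemma 6.3 gives a regular model. The map $J$ is norm continuous at each point of $O$, so $\theta_n$ and $\hat\theta_m$ are well separated.

Since $S_n\Rightarrow\xi$,

$$
\liminf_n\mathbb P(f(\gamma_n)\in I')\ge0.9,\qquad\text{whereas}\qquad\mathbb P(f(\gamma_0)\in I'')\ge0.8.
$$

The first inequality also holds conditionally, i.p., for $\hat\gamma_n$, because $\hat S_n\Rightarrow\xi$ i.p. and $r_m\theta_n\to0$ in probability. By the portmanteau theorem, (b) and (c) both fail. □

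**Proof of Theorem 3.6** Fix $v$ with $|v|=1/2$, let $\mathcal B_0=\mathbb Rv$, and define $\pi$ by $\Pi\gamma=\pi(\gamma)v$.

(i) For a probability measure $\mu$ with $k$ atoms, put

$$
T(\mu)=(-1)^{\lfloor\sqrt k\,\mu[0,1/2]/3\rfloor}v,
$$

and apply Theorem 3.3. The variable $\sqrt n\,\mathbb Q_n[0,1/2]$ has mean $\sqrt np$ and variance at most $1/4$. Let $B_n$ be the set of $p$ for which $\sqrt np$ lies in $[1,2]$ modulo $6$, and put $p'=p+3/\sqrt n$. For $p\in B_n$ with $p'<1$, Chebyshev's inequality gives

$$
F_{n,p}(0)\le\tfrac14,\qquad F_{n,p'}(0)\ge\tfrac34.
$$

Write $e_n(p)=\mathbb P_p(|\hat F_n(0)-F_{n,p}(0)|\ge1/4)$, which is a Borel function of $p$. The Kullback–Leibler divergence of the sample law under $p'$ from that under $p$ is at most $9/\{p(1-p)\}$. The sum of the two errors of any test is at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6). Applying this to the test $\{\hat F_n(0)\ge1/2\}$ gives

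$$
e_n(p)+e_n(p')\ge\tfrac12\exp\{-9/(p(1-p))\}. \tag{10}
$$

Fix $\epsilon>0$, and let $A=\{p\in[\epsilon,1-\epsilon]:e_n(p)\to0\}$. Put $A_n=A\cap(A-3/\sqrt n)\cap B_n$. Approximation of $A$ in measure by finite unions of intervals shows that $\operatorname{Leb}(A_n)\to\operatorname{Leb}(A)/6$. Integrating (10) over $A_n$ yields

$$
2\int_Ae_n(p)\,dp\ge c_\epsilon\operatorname{Leb}(A_n)
$$

for some $c_\epsilon>0$. The left side tends to zero by dominated convergence. Hence $A$ is null for every $\epsilon$.

(ii) Use $\psi$, $\mathcal A$ and $\iota$ from the proof of Theorem 3.3. The points of $\mathcal A$ at which the $|c_i|$ are not all equal form an open, hence $\sigma$-compact, set. Its image $E_1$ under $\iota$ is $\sigma$-compact, so $E\setminus E_1$ is Polish in the norm topology. Give $E_1$ a finer Polish topology by (D2), and let $\mathcal T$ be the topological sum. Apply Lemma 6.3 with $\tau=-v$ on $E_1$ and $\tau=v$ elsewhere.

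The cone over $E\setminus E_1$ carries the laws of $\xi$ and of every $S_n$. Weak convergence in $\ell^2$ therefore implies weak convergence in this subspace. The restriction of $\Gamma$ to it is continuous, so $\gamma_n\Rightarrow\gamma_0$. Moreover, $\pi(\gamma_n)$ and $\pi(\gamma_0)$ are positive.

For the bootstrap, $\pi(\tilde\gamma_n)=\pm\|\hat S_n\|_2^{2\kappa}$. The sign is positive exactly when all the observations that are drawn have the same multiplicity. The probability that no observation is repeated is

$$
\prod_{i<m}(1-i/n)=e^{-m^2/(2n)}+o(1).
$$

A common multiplicity of at least two requires the first draw to be repeated, which has probability at most $m/n$. Recentering changes the probability of a positive sign by $o_{\mathbb P}(1)$, because $\|\hat S_n\|_2\Rightarrow\|\xi\|_2>0$ i.p. and $r_m\theta_n\to0$ in probability. This proves (5). By the portmanteau theorem, consistency requires $m^2/n\to0$.

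Conversely, let $m^2/n\to0$, and let $f$ be bounded and Lipschitz. The conditional mean of $f(\tilde\gamma_n)$ differs by $O(m^2/n)$ from the corresponding average over subsets of size $m$. That average is a $U$-statistic with mean $\mathbb Ef(\gamma_m)\to\mathbb Ef(\gamma_0)$ and variance $O(m/n)$. Taking $f$ in a countable convergence-determining class gives $\tilde\gamma_n\Rightarrow\gamma_0$ i.p. The same then holds for $\hat\gamma_n$. □

**Proof of Theorem 3.8** Write $\rho(\gamma)=d(\gamma,0)$. By (S) and (H1), $\rho$ is even, subadditive and norm continuous.

(i) Suppose that $\|v_k\|=1$ and $|v_k|\to0$. No subsequence converges in norm, because $V$ is definite. After passing to a subsequence, we may assume that $\|v_k-v_l\|\ge c>0$ for $k\ne l$, that $(v_k)$ is $d$-Cauchy, and that $b(v_k)$ converges. Then $u_k=v_{k+1}-v_k$ satisfies

$$
c\le\|u_k\|\le2,\qquad|u_k|+|b(u_k)|+\rho(u_k)\to0.
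$$

For a positive integer $q$ we have $d(\gamma+qu_k,\gamma)\le q\rho(u_k)$. Hence, almost surely, $\mathbb Z(\gamma+qu_k)\to\mathbb Z(\gamma)$ for all $\gamma$ and $q$. Since $\|\gamma+qu_k\|\ge qc-\|\gamma\|$ and $q$ is arbitrary, this contradicts (4).

(ii) We first prove the deterministic implication

$$
u_k\to0\text{ weakly}\quad\Longrightarrow\quad\rho(u_k)\to0. \tag{11}
$$

It suffices to obtain the conclusion along a subsequence of any given weakly null sequence. Such a sequence is bounded. By total boundedness and diagonalization, we may assume that $(tu_k)$ is $d$-Cauchy for every rational $t$. Subadditivity and continuity of $\rho$ at zero extend this to every real $t$.

The continuous function $e^{-\rho^2/2}$ is positive definite, since $e^{-\rho^2(\gamma-\gamma')/2}=\mathbb Ee^{i\mathbb G(\gamma)}e^{-i\mathbb G(\gamma')}$. By the theorems of Bochner and Kolmogorov, there are real random variables $Y_k$ such that

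$$
\mathbb E\exp\Big(i\sum_kc_kY_k\Big)=\exp\Big\{-\tfrac12\rho^2\Big(\sum_kc_ku_k\Big)\Big\}
$$

for all finitely supported $(c_k)$. The characteristic function of $Y_k-Y_l$ tends to one as $k,l\to\infty$. Thus $(Y_k)$ is Cauchy in probability, and along a subsequence $Y_k\to Y$ almost surely.

By Mazur's theorem, there are finite convex combinations $v_k=\sum_{l\ge k}c_{kl}u_l$ of this subsequence with $\|v_k\|\to0$. The variables $\sum_{l\ge k}c_{kl}Y_l$ converge almost surely to $Y$, and their characteristic functions $e^{-\rho^2(tv_k)/2}$ tend to one. Hence $Y=0$, and $e^{-\rho^2(u_k)/2}=\mathbb Ee^{iY_k}\to1$. This proves (11).

Now let $(s_k)$ be maximizing for $\mathbb Z$. It is bounded, so by (i) a subsequence converges weakly to some $s$. By (11), $d(s_k,s)\to0$ along this subsequence. Consequently

$$
\tfrac12|s_k|^2=\mathbb G(s_k)+b(s_k)-\mathbb Z(s_k)\to\mathbb G(s)+b(s)-\sup\mathbb Z\le\tfrac12|s|^2.
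$$

Expanding $|s_k-s|^2$ shows that $|s_k-s|\to0$. Thus the subsequence converges in norm and $s$ is a maximizer. By Lemma 6.1, any two maximizers are at $d$-distance zero, so the maximizer is unique. Every subsequence of a maximizing sequence therefore has a further subsequence converging to the same point $\gamma_0$, which proves (ii).

(iii) Apply Lemma 6.2 with $\phi$ the identity. □

## 7 Appendix: Verification of the Assumptions

We read BEF's conditions as their proofs and remarks use them.

* The numerators in (C3) and (CB2) are differences of the two centered processes, as in the proof of their Lemma 6.1.
* The local increments in (C8) and (CB4) are taken at $\gamma/r_n$ and $\gamma/r_m$.
* The suprema in (C11) and (CB5) are of the criterion at $\theta$.
* The truncation level in (C4) is $\eta j_nn^{1/2}/\{r_n^\nu\ell(r_n)\}$, in agreement with their Remarks 3.7(iii) and 3.10.

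We take their hypothesis on $\gamma_0$ to mean a unique maximizer over $\mathcal B$. When $|\cdot|=\|\cdot\|$, formulas (6) and (9) show that our limit processes also have a unique maximizer on every $K_R$, lying on the ray through $\gamma_0$.

**Lemma 7.1** *Assume (2). Let $\Psi$ be injective and positively homogeneous of degree $H$, with*

$$
\|\Psi(\theta)\|_2\le C\|\theta\|^H,\qquad\sum_j2^{-j}|\Psi_j(\theta)-\Psi_j(\theta')|\le C\|\theta-\theta'\|^H.
$$

*Suppose that a Borel cone contains $S_n,\hat S_n,\xi$ almost surely. Suppose that, on this cone, $M_z$ has a unique maximizer $\Gamma(z)$, which is Borel in $z$ and satisfies $\|\Gamma(z)\|\le C\|z\|_2^{2\kappa}$, and that $\limsup_{\|\theta\|\to\infty}M_z(\theta)<\max M_z$ for $z\ne0$.*

*Then (3), restricted to a sufficiently large ball, is regular. Moreover, $S_n\Rightarrow\xi$, $\hat S_n\Rightarrow\xi$ i.p., and $\gamma_n=\Gamma(S_n)$, $\tilde\gamma_n=\Gamma(\hat S_n)$, $\gamma_0=\Gamma(\xi)$.*

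**Proof** Since $\|\psi\|_2\le2L$, one ball contains all empirical and bootstrap maximizers. On that ball the criterion is bounded and $H$-Hölder, uniformly in $x$, and $\mathbb P\mathbf m_\theta=V(\theta,\theta)$. As $r_n^{2-H}=n^{1/2}$, homogeneity gives

$$
\mathbb Z_n=M_{S_n},\qquad\hat{\mathbb Z}_n=M_{\hat S_n}.
$$

The central limit theorem in $\ell^2$ gives $S_n\Rightarrow\xi$. Next,

$$
\hat S_n=m^{1/2}(\hat{\mathbb P}_m-\mathbb P_n)\psi+(m/n)^{1/2}S_n.
$$

The last term tends to zero in probability. Lindeberg's theorem applies conditionally to finitely many coordinates of the first term, and its coordinates beyond $k$ have total conditional variance at most $L^2\sum_{j>k}4^{-j}$. Hence $\hat S_n\Rightarrow\xi$ i.p.

The map $z\mapsto M_z$ is Lipschitz from $\ell^2$ into each $\ell^\infty(K_R)$. Both criterion processes therefore converge to $\mathbb Z=M_\xi$, whose Gaussian part is $\mathbb G(\gamma)=H^{-1}\langle\xi,\Psi(\gamma)\rangle$. By (2) and injectivity of $\Psi$, $d$ is a metric. It is norm continuous by the Hölder bound. Together with the hypotheses on $\Gamma$, this proves (H1), (H2) and (HB).

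In BEF's notation, let the nuisance class be a single point. Take $\nu=2$, $\ell\equiv1$, $a_n=1$, and $W_n=W_m=R_n=\hat R_n=0$.

*Nuisance conditions.* (A1), (A3), (AB2), (B1), (BB1), (C3), (CB2) and the nuisance parts of (C1) and (CB1) compare a nuisance value with $h^0$. They hold trivially.

*Maximization and rates.* (A5), (AB3), (C11) and (CB5) hold because maximization is exact. The rate parts of (C1) and (CB1) follow from the bound on $\Gamma$. Condition (AB1) follows from $m\to\infty$ and $m=o(n)$. Conditions (C2) and (C6) require an interior $\theta_0$ and a bounded criterion.

*Drift and limits.* The expansions (C7) and (CB3) hold with no remainder. The marginal convergence, nondegeneracy and behavior at infinity required by (C8) and (CB4) were established above. If $V$ is elliptic, then (A4), (B3) and (BB3) also hold, with their $\psi_1(\delta)=\delta$ and $\psi_2(\delta)=\delta^2$. These three conditions are not assumptions of their Theorem 3.9.

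*Moduli.* We have

$$
\sup_{\|\theta\|\le\delta}n^{1/2}|(\mathbb P_n-\mathbb P)\mathbf m_\theta|\le C\delta^H\|S_n\|_2,\qquad\mathbb E\|S_n\|_2\le2L,
$$

and the analogous bounds hold for the centered bootstrap process. This gives the Glivenko–Cantelli condition (A2). It also gives (B2) and (BB2) with $\varphi(\delta)=\delta^H$ and $\alpha=3/2$, since $r_n^2n^{-1/2}\varphi(1/r_n)=1$.

*Envelopes and increments.* The class $\{\mathbf m_\theta:\|\theta\|\le\delta\}$ has constant envelope $C\delta^H$, and $r_n^4n^{-1}r_n^{-2H}=1$. This proves the moment bound in (C4). Its truncated moment is eventually zero whenever $j_n\to\infty$. Its condition on $m$ holds because

$$
\frac{m^{-1/2}\log n}{\log(n/m+1)}\le m^{-1/2}\Big(1+\frac{\log m}{\log2}\Big)\to0.
$$

By the Hölder bound, the rescaled squared increments in (C5) are at most $C\|\gamma_1-\gamma_2\|^{2H}$.

*Entropy and measurability.* For $\delta\le1$, the class divided by $\delta^H$ lies in

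$$
\{\langle\psi,y\rangle+c:\|y\|_2\le C,\ |c|\le C\}.
$$

To approximate it uniformly within $\epsilon\le1$, keep $O(\log(2/\epsilon))$ coordinates of $y$ and round them, and $c$, to a grid with mesh proportional to $\epsilon$. The logarithm of the covering number is $O(\log^2(2/\epsilon))$, which proves the uniform entropy condition (C9). Continuity in $\theta$ and separability of $\mathcal B$ give the measurability condition (C10). □
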